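# Polynomial Further Splitting Suffices: Rate-Optimal D2D Coded Caching with $O\big((K-t)^7\binom Kt\big)$ Packets for All $t\le K-2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The device-to-device (D2D) coded caching scheme of Ji, Caire, and Molisch (JCM) for $K$ users and integer aggregate memory $t$ splits each file into $t\binom Kt$ packets. Let $\bar t=K-t$. For even $K$ and even $\bar t\le K/2$, Zhang, Caire, and Ji recently replaced the factor $t$ by $(\bar t-1)!!$ at the same rate, and deduced an order-wise saving for $\bar t=O(\log\log K)$. We prove that a factor $O(\bar t^{\,7})$ suffices for every $K$ and every $\bar t\ge2$. The saving is therefore order-wise whenever $2\le\bar t=o(K^{1/7})$, with no parity condition. The schemes use equal-size packets, identical uncoded placement for all files, and one-shot XOR delivery. Within this class, the JCM rate always requires at least $\frac tK\binom Kt$ packets, and for some parameters a factor of order $\bar t$ is necessary. The achievability proof is existential. It rests on a rounding theorem for weighted set systems, derived from the reverse Minkowski theorem and the recent solution of the Komlós problem.

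## I. Introduction

### A. Background: D2D Coded Caching

In the coded caching model of Maddah-Ali and Niesen [1], each of $K$ users stores the equivalent of $M$ out of $N$ files and later requests one file. In the D2D version [2], the users must serve these requests from their own caches. Write $\mu=M/N$, assume that $t=K\mu$ is an integer with $1\le t<K$, and let $\bar t=K-t$. The JCM scheme [2] has rate and subpacketization
$$R_{\rm JCM}=\frac{\bar t}{t}=\frac NM-1,\qquad F_{\rm JCM}=t\binom Kt .$$
For $N\ge K$, no scheme with uncoded placement and one-shot delivery has a smaller rate [3]. The factor $\binom Kt$ counts the subfiles. The factor $t$ is the *further-splitting* (FS) factor, that is, the number of packets per subfile.

### B. Finite-Length Coded Caching

*1) Shared-Link:* Placement delivery arrays [4] are the standard tool for trading rate against subpacketization when a server is present.

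*2) D2D:* Hypercube and design-based schemes such as [5], [6] use far fewer packets than JCM, generally at a higher rate. Wang et al. [7] introduced D2D placement delivery arrays (DPDAs). They showed that $F_{\rm JCM}$ is minimal at rate $R_{\rm JCM}$ for $t\in\{1,K-1\}$, and improved on it for $t=K-2$ and for $t=2$ with even $K$.

The closest work is the packet type (PT) framework of Zhang, Caire, and Ji [8]. For even $K\ge4$ and even $\bar t\le K/2$, their Theorem 1 attains $R_{\rm JCM}$ with
$$\frac{F_{\rm PT}}{F_{\rm JCM}}\le\min\Big\{\frac{(\bar t-1)!!}{t},\,1\Big\},\tag{1}$$
and shows that the ratio vanishes if $\bar t=O(\log\log K)$. They also obtain order-wise savings for a few further cases with small $\bar t$, and constant-factor savings in other regimes. Their sequel [9] uses unequal packet sizes to save a constant factor for odd $K$ and even $t$.

### C. Main Idea of this Paper

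The numerator in (1) is superexponential in $\bar t$, because the PT framework reconciles local splitting requirements through common multiples. The bound gives nothing once $\bar t$ has order $\log K$.

**Question 1:** *Can the FS factors be bounded by a polynomial in $\bar t$, uniformly in $K$?*

**Question 2:** *Can this be done without arithmetic conditions on $K$ and $t$?*

We answer both questions positively for $\bar t\ge2$. We label each subfile by the $\bar t$ users that do *not* store it, and let its FS factor depend on the label itself. Rate optimality then becomes a linear system, and the task is to find a small integer solution.

A block design of index $\lambda$ gives a solution with FS factors at most $\lambda$. This leaves two obstacles. First, the general existence theorems for designs [10]–[13] need $\lambda$ or $K$ to be far larger than a polynomial in $\bar t$. Second, divisibility can exclude every $\lambda\le t$. We remove the first obstacle with a rounding theorem. We remove the second by sending fewer messages in a sparse family of multicast groups.

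### D. Summary of Contributions

- We replace $(\bar t-1)!!$ in (1) by $O(\bar t^{\,7})$, for all $K$ and all $\bar t\ge2$.
- For fixed $\bar t\ge2$ and large $K$, we give an explicit factor that is never worse than (1), and is asymptotically optimal for infinitely many $K$.
- We prove lower bounds for DPDA schemes. They show that the best exponent of $\bar t$ lies between $1$ and $7$.

### E. Paper Organization

Section II formulates the problem and Section III states three theorems. Section IV develops the rounding framework. Sections V–VII prove the theorems, and Section VIII concludes.

### F. Notation Convention

We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $V+j=V\cup\{j\}$ and $V-j=V\setminus\{j\}$. The space of real functions on the $k$-subsets of $X$ is $P_k(X)$, and $P_k^{\mathbb Z}(X)$ consists of the integer-valued ones. We omit $X$ when $X=[K]$. Define
$$(\partial f)(V)=\sum_{j\notin V}f(V+j),\qquad(\partial^*f)(U)=\sum_{j\in U}f(U-j).$$
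A function $f$ is *regular* if its degrees $\sum_{U\ni j}f(U)$ do not depend on $j$. Numbers also denote constant functions, and inequalities between functions are pointwise.

## II. Problem Statement

### A. Two-Layer Subpacketization with Arbitrary FS Factors

We consider the schemes described by DPDAs [7]. Each file is cut into $F$ equal packets, and each user stores the same $\mu F$ packet positions of every file. Each message is an XOR of requested packets, sent by a user that stores all of them, according to a pattern independent of the demands. Each intended receiver stores every summand except the one it wants.

Let $F^*(K,t)$ be the least $F$ for which such a scheme has rate $R_{\rm JCM}$. The schemes of [2] and [8] belong to this class.

**Definition 1 (Admissible FS Vector).** A nonzero $\alpha\in P^{\mathbb Z}_{\bar t}$ is *admissible* if:

- (A1) $Y=\partial\alpha/t$ is integer-valued;
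- (A2) $\alpha(V+j)\le Y(V)$ whenever $|V|=\bar t-1$ and $j\notin V$;
- (A3) $\alpha$ is regular.

**Lemma 1.** *$F^*(K,t)$ is the minimum of $\sum_U\alpha(U)$ over admissible $\alpha$.*

*Proof.* Let $\alpha$ be admissible, and put $y_V(j)=Y(V)-\alpha(V+j)\ge0$. Summing over the $t+1$ users outside $V$ gives $\sum_jy_V(j)=Y(V)$. Hence
$$\alpha(V+j)=\sum_{i\notin V+j}y_V(i)\ge0.\tag{2}$$
Split each file into $F=\sum_U\alpha(U)$ packets. Give $\alpha(U)$ of them the label $U$, and store these at the users outside $U$. By (A3), each user stores a fraction $t/K$ of each file.

In the multicast group $S=[K]\setminus V$, user $i$ sends $y_V(i)$ messages. Each is the XOR, over $j\in S-i$, of a new packet with label $V+j$ from the file requested by $j$. That packet is stored by everyone in $S-j$, so encoding and decoding succeed. By (2), user $j$ receives all its packets with label $V+j$. The number of messages is $\sum_VY(V)=\bar tF/t$.

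Conversely, at rate $R_{\rm JCM}$ every packet is stored by exactly $t$ users and every message serves exactly $t$ users [7, Theorem 3]. The sender and receivers of a message thus form a group $[K]\setminus V$, and the summand for receiver $j$ has label $V+j$. So (2) holds with $y_V(i)$ the number of messages from user $i$ in that group. This gives (A1) and (A2), and the memory constraint gives (A3). ∎

### B. A Quick Example

**Example 1.** Let $(K,t)=(9,6)$, and identify the users with the points of the affine plane of order three. Set $\alpha=0$ on the $12$ lines and $\alpha=1$ on the other $72$ triples. For each pair $V$, the third point on the line through $V$ sends one XOR to the remaining six users. The rate is $36/72=R_{\rm JCM}$, with $F=72$. For these parameters JCM uses $504$ packets, and the design in [8] uses $270$. ◊

## III. Main Results

Table I compares our results with (1).

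**Table I. Bounds on the subpacketization relative to $F_{\rm JCM}$.**

| Result | Assumptions | Ratio |
|---|---|---|
| [8, Theorem 1] | $K,\bar t$ even, $\bar t\le K/2$ | $\le(\bar t-1)!!/t$ |
| Theorem 1 | $\bar t\ge2$ | $\le C\bar t^{\,7}/t$ |
| Theorem 2 | $\bar t\ge2$ fixed, $K$ large | $\le\gcd(t+1,\mathrm{lcm}(1,\dots,\bar t))/(t+1)$ |
| Theorem 3 | DPDA schemes | $\ge1/K$ |
| Theorem 3 | DPDA schemes, $t<K/2$ an odd prime | $>\mu/2$ |

**Theorem 1 (Polynomial Further Splitting).** *There is an absolute constant $C$ such that, for all integers $K,t$ with $t\ge1$ and $\bar t\ge2$,*
$$F^*(K,t)\le C\,\bar t^{\,7}\binom Kt,\qquad\text{and hence}\qquad\frac{F^*(K,t)}{F_{\rm JCM}}\le\min\Big\{\frac{C\bar t^{\,7}}{t},\,1\Big\}.$$
*In particular, the ratio vanishes as $K\to\infty$ if $2\le\bar t=o(K^{1/7})$.*

The proof is in Section V. We note two points.

1. *Range of order-wise reduction.* The permitted growth of $\bar t$ rises from $\log\log K$ to a power of $K$. The hypothesis $\bar t\ge2$ is necessary, since $F^*=F_{\rm JCM}$ when $\bar t=1$ [7].
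2. *Nature of the result.* We prove existence only, and our constant $C$ is large. For small systems, the explicit designs of [8] give better numbers than this bound.

**Theorem 2 (Fixed $\bar t$).** *For every $\bar t\ge2$ there is $K_0(\bar t)$ such that, for $K\ge K_0(\bar t)$,*
$$F^*(K,t)\le\lambda_0\,\frac t{t+1}\binom Kt,\qquad\lambda_0=\gcd\big(t+1,\mathrm{lcm}(1,\dots,\bar t)\big).$$

The proof is in Section VI. When $K$ and $\bar t$ are even, $\lambda_0$ is odd and therefore divides $(\bar t-1)!!$. So for each fixed $\bar t$ and large $K$, Theorem 2 is at least as strong as (1).

**Theorem 3 (Converse).** *For all $1\le t<K$,*
$$F^*(K,t)\ge\binom{K-1}{t-1}=\mu\binom Kt .$$
*If $t$ is an odd prime and $K\ge2t+1$, then $F^*(K,t)\ge\frac{t+1}2\binom{K-1}{t-1}>\frac\mu2F_{\rm JCM}$.*

The proof is in Section VII. It has two consequences.

1. *Tightness.* For $\mu\ge1/2$ and $\bar t\ge2$, Theorems 1 and 3 determine $F^*$ within a factor $O(\bar t^{\,7})$. For fixed $\bar t\ge2$, Theorems 2 and 3 give $F^*=(1+o(1))\binom Kt$ along the values of $K$ with $\lambda_0=1$.
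2. *Growth in $\bar t$ is unavoidable.* If $t$ is an odd prime and $K=2t+1$, then $F^*\ge\frac{\bar t}5\binom Kt$. Thus $C\bar t^{\,7}$ cannot be replaced by $o(\bar t)$ in Theorem 1.

## IV. Rounding Framework

### A. Overview

This section proves the following statement.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $k\ge2$ and $K\ge1024k^2$. Suppose $f\in P_k$ satisfies $f\ge C_1k^6/K$ and $\partial f\in\partial P_k^{\mathbb Z}$. Then $\partial f=\partial m$ for some nonnegative $m\in P_k^{\mathbb Z}$.*

The entries of $f$ may be far below $1$, so even a bounded rounding error could destroy nonnegativity. We therefore proceed in three steps.

1. Concentrate part of $f$ on a sparse family of sets, called a band, where it becomes large.
2. Round the rest of $f$, and move the resulting error into the band.
3. Round inside the band while preserving $\partial$ exactly.

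Reserving a family defined by a sum condition is inspired by Keevash's algebraic template [12]. The level-by-level argument in step 3 follows the classical treatment of integral designs [14], [15], with added control of the size of the entries.

### B. Tools

*1) Harmonic decomposition.* Identify $f\in P_k(X)$ with the multilinear polynomial $\sum_Uf(U)z^U$, where $z^U=\prod_{i\in U}z_i$. Then $\partial=\sum_i\partial/\partial z_i$. On $P_k(X)$ we have
$$\partial\partial^*-\partial^*\partial=|X|-2k.\tag{3}$$

Let $H_j(X)$ be the kernel of $\partial$ on $P_j(X)$, with $H_0(X)=\mathbb R$. A *pod* of degree $j$ is a product $\prod_{i=1}^j(z_{a_i}-z_{b_i})$ on $2j$ distinct points. We use the following standard facts for $2j\le|X|$ [14], [16], [17].

- The pods generate the lattice $H_j^{\mathbb Z}(X)$ of integer points of $H_j(X)$.
- $H_j(X)$ is an absolutely irreducible representation of $\mathrm{Sym}(X)$, of dimension $\binom{|X|}j-\binom{|X|}{j-1}$.

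For $h\in H_j(X)$ and $j\le k\le|X|/2$, put
$$(E_kh)(U)=\binom{|X|-2j}{k-j}^{-1}\sum_{J\subseteq U,\ |J|=j}h(J).$$
By (3),
$$\partial E_kh=(k-j)E_{k-1}h,\tag{4}$$
where the right side is zero for $k=j$. Every $f\in P_k(X)$ has a unique expansion $f=\sum_{j\le k}E_kf_j$ with $f_j\in H_j(X)$. We call $j$ the *level*. The function $f$ is regular exactly when $f_1=0$.

If $\pi$ is a pod of degree $j$ and $I$ is a set of $k-j$ further points, then
$$\pi z^I=E_k\pi+(\text{terms of level greater than }j).\tag{5}$$
Indeed, $\partial^{k-j}$ maps both $\pi z^I$ and $E_k\pi$ to $(k-j)!\,\pi$, and its kernel consists of the levels above $j$.

*2) Reverse Minkowski theorem* (Regev and Stephens-Davidowitz [18]). If every sublattice of a rank-$r$ Euclidean lattice $\Gamma$ has determinant at least $1$, then
$$\sum_{x\in\Gamma}\exp\big(-100\pi(\ln r+2)^2\|x\|_2^2\big)\le3/2.$$

*3) The Komlós bound* (Guo, Fang, and Lu [19]; see also [20]). Any finite family of vectors of Euclidean norm at most $1$ has a signed sum of maximum norm less than $3\sqrt{2\pi}<8$.

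We use the standard rounding consequence [21]. For vectors $\tau_i$ and reals $x_i$, there are $x_i'\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ with
$$\Big\|\sum_i(x_i-x_i')\tau_i\Big\|_\infty\le8\max_i\|\tau_i\|_2.\tag{6}$$
For dyadic $x_i$, one clears the binary digits from last to first. Clearing digit $p$ with a good signing costs at most $2^{-p}$ times the right side. The general case follows by a limit.

### C. User Grouping and Bands

Fix $k\ge2$ and $K\ge1024k^2$. By Bertrand's postulate there is a prime $g\ge3$ with
$$K/(512k^2)<g\le K/(256k^2).$$
Partition the users as evenly as possible into groups $Q_c$, $c\in\mathbb Z_g$. Then $256k^2\le|Q_c|\le512k^2$. Write $c(i)$ for the group of user $i$.

A *window* is a set $\Omega=R+[0:k]\subseteq\mathbb Z_g$ with $0\in R$. Its *band* is
$$\mathcal B=\Big\{U\in\tbinom{[K]}k:\ \sum_{i\in U}c(i)\in\Omega\Big\}.$$

For $\mathbf j=(j_c)_{c\in\mathbb Z_g}$ with $|\mathbf j|=\sum_cj_c\le k$, define
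$$H_{\mathbf j}=\bigotimes_cH_{j_c}(Q_c),\qquad H^{\mathbb Z}_{\mathbf j}=\bigotimes_cH^{\mathbb Z}_{j_c}(Q_c).$$
Their elements are functions on the sets having exactly $j_c$ points in each $Q_c$.

**Lemma 2.** *There is an absolute constant $C_0$ such that every point of $H_{\mathbf j}$ is within $\rho=C_0k^2$ of $H_{\mathbf j}^{\mathbb Z}$ in maximum norm.*

*Proof.* See Appendix A. ∎

Relations between different groups are described by arrays on $\mathbb Z_g^d$. A *line sum* of an array is its sum over one coordinate with the others fixed. An array is *balanced* if all its line sums vanish. It *lies over* $\Omega'\subseteq\mathbb Z_g$ if it is supported on the points $\mathbf c$ whose coordinate sum $\Sigma\mathbf c$ is in $\Omega'$.

If $\gamma$ is balanced and $p_{i,c}\in Q_c$ are distinct users, for $i\in[d]$ and $c\in\mathbb Z_g$, then
$$\widehat\gamma=\sum_{\mathbf c}\gamma(\mathbf c)\prod_{i=1}^dz_{p_{i,c_i}}\quad\text{satisfies}\quad\partial\widehat\gamma=0.\tag{7}$$

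**Lemma 3.** *Let $0\le d\le k$, and let $\Omega'$ be a translate of any window. The balanced arrays over $\Omega'$ have a spanning family of $\{0,\pm1\}$-valued balanced arrays over $\Omega'$, at most $(8k)^d$ of which are nonzero at any given point.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *There is a window $\Omega_0$ with $|\Omega_0|\le3(k+1)^2$ and the following property. For every $d\in[k]$, every $\mathbf c^0\in\mathbb Z_g^d$ and every translate $\Omega'$ of $\Omega_0$, some real array $\psi$ over $\Omega'$ has the same line sums as the unit mass at $\mathbf c^0$ and satisfies $\|\psi\|_2\le16^d$.*

*Proof.* See Appendix C. ∎

The bounds in Lemmas 3 and 4 are exponential in $d$. This does no harm, because each of the $d$ coordinates will be averaged over many users.

### D. Rounding Inside a Band

**Lemma 5.** *Let $\mathcal B$ be the band of any window. Suppose $f\in P_k$ is supported on $\mathcal B$ and $\partial f\in\partial P_k^{\mathbb Z}$. Then some $m\in P_k^{\mathbb Z}$ supported on $\mathcal B$ satisfies $\partial m=\partial f$ and $\|m-f\|_\infty\le2\rho$.*

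*Proof. Step 1: an integer solution on the band.* Let $U$ be a set whose group indices sum to $x\in[k+1:g-1]$ modulo $g$. For each $i\in U$ choose a user $i'\notin U$ with $c(i')=c(i)-1$, all distinct. The pod $\prod_{i\in U}(z_i-z_{i'})$ is killed by $\partial$, and its monomials other than $z^U$ have sums in $[x-k:x-1]$.

Since $[0:k]\subseteq\Omega$, induction on $x$ shows that every $\partial z^U$ is an integer combination of the $\partial z^{U'}$ with $U'\in\mathcal B$. So some integer $m_0$ supported on $\mathcal B$ has $\partial m_0=\partial f$.

Put $v=f-m_0$, so that $\partial v=0$. It remains to make $v$ small by subtracting integer vectors that are supported on $\mathcal B$ and killed by $\partial$.

*Step 2: expansion.* Applying the harmonic decomposition in each group gives a unique expansion
$$v=\sum_{|\mathbf j|+|\mathbf l|=k}E_{\mathbf j+\mathbf l}\,v_{\mathbf j,\mathbf l},\qquad v_{\mathbf j,\mathbf l}\in H_{\mathbf j},$$
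where $\mathbf l$ is a nonnegative integer vector and $E_{\mathbf j+\mathbf l}=\bigotimes_cE_{j_c+l_c}$.

Fix $\mathbf j$ and let $d=k-|\mathbf j|$. Say that $\mathbf c\in\mathbb Z_g^d$ has *content* $\mathbf l$ if each $c$ occurs $l_c$ times in it. With $\mathbf l!=\prod_cl_c!$, define a symmetric $H_{\mathbf j}$-valued array by
$$A_{\mathbf j}(\mathbf c)=\frac{\mathbf l!}{d!}\,v_{\mathbf j,\mathbf l}\qquad(\mathbf c\text{ of content }\mathbf l).$$
Since $v$ is supported on $\mathcal B$, this array lies over $\Omega-\sum_cj_c\,c$. Let $\mathbf e_c$ denote a unit vector. By (4), the equation $\partial v=0$ gives
$$\sum_c(l_c+1)\,v_{\mathbf j,\mathbf l+\mathbf e_c}=0\qquad(|\mathbf l|=d-1).$$
This says that $A_{\mathbf j}$ is balanced.

*Step 3: reduction.* Process the indices $\mathbf j$ in order of increasing $|\mathbf j|$. For the current $v$, use the family of Lemma 3 to write $A_{\mathbf j}=\sum_\gamma\gamma\otimes h_\gamma$ with $h_\gamma\in H_{\mathbf j}$. By Lemma 2, choose $h'_\gamma\in H^{\mathbb Z}_{\mathbf j}$ with $\|h_\gamma-h_\gamma'\|_\infty\le\rho$.

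Each $h'_\gamma$ is an integer combination of products $\pi=\prod_c\pi_c$, where $\pi_c$ is a pod of degree $j_c$ in $Q_c$. For each such $\pi$, form $\widehat\gamma$ as in (7) on users not occurring in $\pi$. Then $\pi\widehat\gamma$ is integral, supported on $\mathcal B$, and killed by $\partial$. Subtract the corresponding integer combination of these vectors from $v$.

By (5), this changes only the components with index $\mathbf j$ and those with an index $\mathbf j'$ satisfying $|\mathbf j'|>|\mathbf j|$. The new components with index $\mathbf j$ are
$$v_{\mathbf j,\mathbf l}=\sum_{\mathbf c\text{ of content }\mathbf l}\ \sum_\gamma\gamma(\mathbf c)(h_\gamma-h'_\gamma).$$
At the end of the process we therefore have, for all $\mathbf j$ and $\mathbf l$,
$$\|v_{\mathbf j,\mathbf l}\|_\infty\le\frac{d!}{\mathbf l!}(8k)^d\rho,\qquad d=|\mathbf l|.$$

*Step 4: the final bound.* The value $v(U)$ is a sum over subsets $J\subseteq U$. Let $\mathbf j$ and $\mathbf l$ count the points of $J$ and of $U\setminus J$ in each group. The term for $J$ is $v_{\mathbf j,\mathbf l}(J)$ divided by
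$$\prod_c\binom{|Q_c|-2j_c}{l_c}\ge\frac{(255k^2)^d}{\mathbf l!}.$$
Hence
$$|v(U)|\le\rho\sum_{d=0}^k\binom kd\frac{d!\,(8k)^d}{(255k^2)^d}\le\rho\sum_{d\ge0}\Big(\frac8{255}\Big)^d\le2\rho.$$
Take $m=f-v$. ∎

### E. Moving Weight into a Band

From now on $\mathcal B$ is the band of the window $\Omega_0$ from Lemma 4, and $\delta=|\Omega_0|/g=O(k^4/K)$.

**Lemma 6.**

*(a) There is $w\in P_k$ with $\frac12\le w\le2$ and $\partial(w\mathbf 1_{\mathcal B})=\delta\,\partial w$.*

*(b) For every $k$-set $U$ there is $\tau_U\in P_k$, supported on $\mathcal B$, with $\partial\tau_U=\partial z^U$ and $\|\tau_U\|_2\le2$.*

*Proof.* (a) Choose distinct users $p_{i,c}\in Q_c$, for $i\in[k]$ and $c\in\mathbb Z_g$, uniformly at random. Choose $\mathbf c\in\mathbb Z_g^k$ uniformly and independently. The set $\{p_{i,c_i}:i\in[k]\}$ equals $U$ with probability
$$\Pr(U)=\frac{k!}{g^k}\prod_c\ \prod_{0\le x<|U\cap Q_c|}\frac1{|Q_c|-x}.$$
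The group sizes differ by at most one, so any two of these probabilities differ by a factor at most $(1+\frac1{255k})^k<2$. Thus $w(U)=\binom Kk\Pr(U)$ lies in $[\frac12,2]$.

The array $\mathbf 1[\Sigma\mathbf c\in\Omega_0]-\delta$ is balanced. Averaging (7) over the choice of the $p_{i,c}$ gives $\partial(w\mathbf 1_{\mathcal B}-\delta w)=0$.

(b) Let $U=\{i_1,\dots,i_k\}$. Choose disjoint sets $Q_{a,c}\subseteq Q_c$ of size $256k$, for $a\in[k]$ and $c\in\mathbb Z_g$, with $i_a\in Q_{a,c(i_a)}$. Let $\bar z_{a,c}$ be the average of the variables in $Q_{a,c}$, and let $\tilde z_a=z_{i_a}-\bar z_{a,c(i_a)}$. Then $\partial\bar z_{a,c}=1$, $\partial\tilde z_a=0$, and
$$z^U=\sum_{I\subseteq[k]}\ \prod_{a\notin I}\tilde z_a\prod_{a\in I}\bar z_{a,c(i_a)}.$$
For $I\ne\emptyset$, let $\psi_I$ be the array given by Lemma 4 for the point $(c(i_a))_{a\in I}$ and the translate $\Omega_0-\sum_{a\notin I}c(i_a)$. Set
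$$\tau_U=\sum_{I\ne\emptyset}\ \prod_{a\notin I}\tilde z_a\sum_{\mathbf c\in\mathbb Z_g^I}\psi_I(\mathbf c)\prod_{a\in I}\bar z_{a,c_a}.$$
This is supported on $\mathcal B$. The line sums are unchanged, and the omitted term $I=\emptyset$ is killed by $\partial$. So $\partial\tau_U=\partial z^U$.

For fixed $a$, the vectors $\tilde z_a$ and $\bar z_{a,c}$ ($c\in\mathbb Z_g$) are mutually orthogonal, with $\|\tilde z_a\|_2\le1$ and $\|\bar z_{a,c}\|_2^2=1/(256k)$. Different values of $a$ use disjoint variables. Therefore
$$\|\tau_U\|_2^2\le\sum_I\frac{256^{|I|}}{(256k)^{|I|}}=\Big(1+\frac1k\Big)^k<4.\qquad∎$$

### F. Proof of Proposition 1

Let $\theta=4\rho+32$. Since $\theta\delta=O(k^6/K)$, we can choose the absolute constant $C_1$ so that $f_1=f-\theta\delta w\ge0$.

Apply (6) to the numbers $f_1(U)$ and the vectors $\tau_U$. This gives an integer $m_1\ge0$ such that
$$\xi=\sum_U\big(f_1(U)-m_1(U)\big)\tau_U\quad\text{satisfies}\quad\|\xi\|_\infty\le16.$$

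The function $f_2=\theta w\mathbf 1_{\mathcal B}+\xi$ is supported on $\mathcal B$, and is at least $\theta/2-16=2\rho$ there. By Lemma 6,
$$\partial f_2=\theta\delta\,\partial w+\partial f_1-\partial m_1=\partial f-\partial m_1\in\partial P_k^{\mathbb Z}.$$
Lemma 5 now gives an integer $m_2\ge0$ with $\partial m_2=\partial f_2$. Take $m=m_1+m_2$. ∎

## V. Design for Theorem 1

In this section and the next we write $u=\bar t$.

### A. General Design

We start from a constant FS factor $\ell$ and remove $m(U)$ packets from label $U$. The multicast group $[K]\setminus V$ will send $\ell-n(V)$ messages.

**Lemma 7.** *Let $u\ge2$ and let $\ell$ be a positive integer. Suppose $n\in P^{\mathbb Z}_{u-1}$ is regular with $0\le n<\ell$. Suppose also that $m\in P_u^{\mathbb Z}$ satisfies*
$$\partial m=\ell+tn,\qquad m\ge\partial^*n.\tag{8}$$
*Then $\alpha=\ell-m$ is admissible and $\alpha\le\ell$.*

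*Proof.* We have $\partial\alpha=(t+1)\ell-\ell-tn=t(\ell-n)$. So $Y=\ell-n$ is a positive integer function, which gives (A1) and $\alpha\ne0$. The inequalities $m(V+j)\ge n(V)\ge0$ give (A2) and $\alpha\le\ell$. Finally,
$$(u-1)\sum_{U\ni j}\alpha(U)=t\sum_{V\ni j}Y(V),$$
and the right side does not depend on $j$. ∎

For $u=2$, take $\ell=2$, $n=0$, and let $m$ be the edge indicator of a Hamilton cycle on $[K]$. This gives $F^*\le2\binom K2$, a bound already contained in [7].

Now let $u\ge3$. Fix an integer $C_2\ge\max\{C_1,16C_0,1024\}$ and put
$$\lambda=C_2u^6,\qquad\ell=7u\lambda.$$
If $t\le\ell$, the JCM scheme already uses at most $\ell\binom Kt$ packets. We may therefore assume $K>\ell$, so that $K\ge1024u^2$.

*1) An integer vector with small low levels.* The sum of the $K$ cyclic shifts of one $u$-set is regular and has mean $K/\binom Ku$. Moreover,
$$\frac{(t+1)K}{\binom Ku}\le\frac6{K-1}\le\frac\lambda K.$$
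So some integer multiple $q$ of this sum has a mean $\bar q$ with
$$b:=\ell-(t+1)\bar q\in[2\lambda/K,\ 3\lambda/K].$$

Expand $q=\sum_jE_uq_j$, where $q_1=0$. We modify $q$ for $j=2,\dots,u-2$ in turn. Lemma 5, with $k=j$ and the window $\mathbb Z_g$, gives $h\in H_j^{\mathbb Z}$ with $\|q_j-h\|_\infty\le2C_0u^2$. Write $h$ as an integer combination of pods, multiply each pod by a monomial on $u-j$ further users, and subtract the result from $q$. By (5), this replaces $q_j$ by $q_j-h$ and leaves the lower levels unchanged.

The final $q$ is integral and regular, and still has mean $\bar q$. Define
$$\varepsilon=\sum_{j=2}^{u-2}E_uq_j,\qquad\tilde q=\bar q+\varepsilon.$$
By (4), $\partial^2\tilde q=\partial^2q$.

Let $x=2u/K\le1/4$. The definition of $E_k$ gives $\|E_kq_j\|_\infty\le x^{k-j}\|q_j\|_\infty$ for $j\le k\le u$. Together with (4), this yields
$$\|\varepsilon\|_\infty\le2C_0u^2\sum_{d\ge2}x^d\le\frac{u\lambda}{K^2},\qquad\|\partial\varepsilon\|_\infty\le2C_0u^2\sum_{d\ge2}dx^{d-1}\le\frac\lambda K.\tag{9}$$

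*2) Choice of $n$.* Put
$$n_0=\ell-\partial q,\qquad\tilde n=\ell-\partial\tilde q=b-\partial\varepsilon.$$
Then $n_0$ is integral and regular, $\partial\tilde n=\partial n_0$, and $\lambda/K\le\tilde n\le4\lambda/K$. Proposition 1 with $k=u-1$ gives an integer $n\ge0$ with $\partial n=\partial n_0$.

Since $u-1\ge2$, the degrees of $n$ are determined by $\partial n$, so $n$ is regular. Also $n\le\|\partial\tilde n\|_\infty\le4\lambda<\ell$.

The difference $n-n_0$ lies in $H_{u-1}^{\mathbb Z}$, so it is an integer combination of pods. Each pod $\pi$ equals $\partial(\pi z_i)$ for any user $i$ not occurring in it. Hence
$$\ell+tn=\partial(\ell-tq)+t(n-n_0)\in\partial P_u^{\mathbb Z}.\tag{10}$$
Thus this choice of $n$ removes every divisibility obstruction to (8).

*3) Choice of $m$.* Let $\nu=n-\tilde n$. Since $\partial\nu=0$, equation (3) gives $\partial\partial^*\nu=(K-2u+2)\nu$. Define
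$$f=\ell-t\tilde q-\partial^*\tilde n+\frac{u-2}{K-2u+2}\,\partial^*\nu.$$
Then
$$\partial(f+\partial^*n)=(\ell+t\tilde n)+(K-u)\nu=\ell+tn,$$
so $\partial f\in\partial P_u^{\mathbb Z}$ by (10).

We bound $f$ from below using four estimates.

- We have $\ell-t\bar q=(\ell+tb)/(t+1)\ge7u\lambda/K$.
- By (9), $t|\varepsilon|\le u\lambda/K$.
- We have $\partial^*\tilde n\le4u\lambda/K$.
- We have $\partial^*\nu\ge-4u\lambda/K$, and its coefficient in $f$ lies in $[0,\frac14]$.

Hence $f\ge(7-1-4-1)u\lambda/K\ge C_1u^6/K$. Proposition 1 with $k=u$ gives an integer $m'\ge0$ with $\partial m'=\partial f$. Then $m=m'+\partial^*n$ satisfies (8).

### B. Subpacketization Analysis

By Lemmas 1 and 7,
$$F^*(K,t)\le\ell\binom Ku=7C_2\,\bar t^{\,7}\binom Kt.$$
This proves Theorem 1. ∎

### C. Discussion

Proposition 1 also has a consequence for block designs. The usual divisibility conditions for a $(k-1)$-$(K,k,\lambda)$ design are equivalent to $\lambda\in\partial P_k^{\mathbb Z}$ when $K\ge2k$ [14], [15]. Taking $f=\lambda/(K-k+1)$ shows that, with repeated blocks allowed, these conditions are sufficient whenever $k\ge2$, $\lambda\ge C_1k^6$ and $K\ge1024k^2$.

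## VI. Design for Theorem 2

We use the existence theorem for designs ([12]; [13, Theorem 1.1]) in the following form. Fix $u\ge2$ and $\lambda\ge1$, and let $K$ be sufficiently large. If $u-i$ divides $\lambda\binom{K-i}{u-1-i}$ for all $i\in[0:u-1]$, then some family of $u$-subsets of $[K]$ covers every $(u-1)$-set exactly $\lambda$ times.

With $j=u-i$, the conditions read
$$j\ \Big|\ \lambda\binom{t+j}{j-1},\qquad j\in[u].$$
They clearly hold for $\lambda=\mathrm{lcm}(1,\dots,u)$. They hold for $\lambda=t+1$ because $(t+1)\binom{t+j}{j-1}=j\binom{t+j}j$. So they hold for the greatest common divisor $\lambda_0$.

For fixed $u$, the number $\lambda_0$ takes finitely many values, so a design of index $\lambda_0$ exists for all large $K$. Let $m$ be its indicator. Lemma 7 applies with $\ell=\lambda_0$ and $n=0$. The mean of $m$ is $\lambda_0/(t+1)$, and therefore
$$F^*(K,t)\le\lambda_0\frac t{t+1}\binom Kt.\qquad∎$$

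## VII. Proof of Theorem 3

Let $\alpha$ be admissible. Here we index by complements. Thus $\alpha_T$ counts the packets stored by the $t$-set $T$, and $Y_S$ and $y_S(j)$ count the messages in the $(t+1)$-set $S$.

### A. General Bound

For $B\subseteq[K]$, let $s(B)=\sum_{T\subseteq B}\alpha_T$. Suppose $|B|=r\ge t+1$ and $j\in B$. By (A2), every $t$-set $T\subseteq B-j$ satisfies
$$(t-1)\alpha_T\le\sum_{i\in T}\alpha_{T-i+j}.$$
Sum this over $T$. Each $t$-subset of $B$ containing $j$ appears $r-t$ times on the right, so
$$(t-1)\,s(B-j)\le(r-t)\big(s(B)-s(B-j)\big).$$
Equivalently,
$$\frac{s(B-j)}{\binom{r-2}{t-1}}\le\frac{s(B)}{\binom{r-1}{t-1}}.$$
Following a chain of sets from $S$ up to $[K]$ gives
$$F\ge\binom{K-1}{t-1}\max_SY_S.\tag{11}$$
Since $\max_SY_S\ge1$, the first claim follows.

### B. The Case of Prime $t$

Let $t$ be an odd prime and $K\ge2t+1$. By Wilson's rank formula [22], the inclusion matrix of $t$-sets in $(t+1)$-sets has rank
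$$\sum_{0\le i\le t,\ t\,\nmid\,t+1-i}\left[\binom Ki-\binom K{i-1}\right]=\binom Kt-(K-1)$$
over $\mathbb F_t$. So the solutions of (A1) modulo $t$ form a space of dimension $K-1$. The functions $T\mapsto\sum_{i\in T}a_i$ are solutions and form a space of the same dimension. Hence
$$\alpha_T\equiv\sum_{i\in T}a_i\pmod t$$
for some integers $a_i$. In particular, $y_S(j)-a_j$ is constant modulo $t$ as $j$ ranges over $S$.

Suppose that $Y_S\le(t-1)/2$ for every $S$. Then at least $(t+3)/2$ users of $S$ send nothing, and their values $a_j$ share one residue $r_S$. If $|S\cap S'|=t$, then each of $r_S$ and $r_{S'}$ occurs on a strict majority of $S\cap S'$, so they are equal. Thus $r_S$ does not depend on $S$.

Subtracting this residue from every $a_i$ does not change sums of $t$ terms modulo $t$. We may therefore take $r_S=0$ and $a_i\in[0:t-1]$. Then $y_S(j)$ and $a_j$ are congruent and both lie in $[0:t-1]$, so they are equal. By (2), $\alpha_T=\sum_{i\in T}a_i$.

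The number of packets of each file stored by user $j$ is now
$$\binom{K-2}{t-2}\sum_ia_i+\binom{K-2}{t-1}a_j.$$
By (A3), all $a_j$ are equal. Some are zero, so $\alpha=0$, a contradiction. Hence $\max_SY_S\ge(t+1)/2$, and (11) completes the proof. ∎

## VIII. Concluding Remarks

For every $K$ and every $\bar t\ge2$, the JCM rate is achievable with FS factors polynomial in $\bar t$. For DPDA schemes, the best exponent lies between $1$ and $7$, and we have not determined it. We also do not know whether an order-wise saving is possible for all $2\le\bar t=o(K)$. Finally, an explicit construction with polynomial FS factors and small constants would make the gain usable in networks of moderate size.

## Appendix A: Proof of Lemma 2

Let $\mathcal L=H^{\mathbb Z}_{\mathbf j}$. Its rank and its number of coordinates are at most $D=(512k^2)^k$. For a lattice $\Gamma$, write $\Delta(\Gamma)=(\det\Gamma)^{1/\operatorname{rank}\Gamma}$.

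*Determinant.* Let $a=|Q_c|$ and $j=j_c\ge1$. The lattice $H_j^{\mathbb Z}(Q_c)$ is primitive, so it has the same determinant as the lattice of integer vectors orthogonal to it. The $\binom a{j-1}$ independent rows of $\partial$ generate a full-rank sublattice of the latter, and each has norm at most $\sqrt a$. The rank of $H_j^{\mathbb Z}(Q_c)$ is $\binom a{j-1}(a-2j+1)/j$. Hadamard's inequality gives
$$\ln\Delta\big(H_j^{\mathbb Z}(Q_c)\big)\le\frac{j\ln a}{2(a-2j+1)}.$$
Since $\Delta$ is multiplicative under tensor products,
$$\ln\Delta(\mathcal L)\le\frac{\ln(512k^2)}{510k}<\ln2.$$
Thus the dual lattice satisfies $\Delta(\mathcal L^*)\ge1/2$.

*Sublattices.* We use the standard argument that irreducibility forces semistability; see [23], [24]. The minimum of $\Delta$ over nonzero sublattices of $\mathcal L^*$ is attained, because only finitely many sublattices have determinant below a given bound. The inequality
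$$\det(\Gamma_1+\Gamma_2)\det(\Gamma_1\cap\Gamma_2)\le\det\Gamma_1\det\Gamma_2$$
shows that the sum of two minimizers is a minimizer.

The group $\prod_c\mathrm{Sym}(Q_c)$ acts isometrically on $\mathcal L^*$ and irreducibly on $H_{\mathbf j}$. The sum of all images of a minimizer is therefore a minimizer of full rank. So every nonzero sublattice of $\mathcal L^*$ has $\Delta\ge\Delta(\mathcal L^*)\ge1/2$.

The reverse Minkowski theorem now applies to $2\mathcal L^*$. With $\sigma=20(\ln D+2)$, it gives
$$\sum_{x\in\mathcal L^*\setminus\{0\}}e^{-\pi\sigma^2\|x\|_2^2}\le1/2.$$

*Gaussian rounding.* This step is the usual discrete Gaussian tail estimate; compare [25]. For $h\in H_{\mathbf j}$, let
$$\Theta(h)=\sum_{v\in\mathcal L}e^{-\pi\|v-h\|_2^2/\sigma^2}.$$
By Poisson summation and the preceding bound, any two values of $\Theta$ differ by a factor at most $3$.

Fix $h$, and sample $v\in\mathcal L$ with probability proportional to its term in $\Theta(h)$. Completing the square shows that, for $y\in H_{\mathbf j}$,
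$$\mathbb E\,e^{2\pi\langle v-h,y\rangle/\sigma^2}=e^{\pi\|y\|_2^2/\sigma^2}\,\frac{\Theta(h+y)}{\Theta(h)}\le3e^{\pi\|y\|_2^2/\sigma^2}.$$
Take $y$ to be $\pm\rho$ times the projection of a coordinate vector onto $H_{\mathbf j}$. Markov's inequality and a union bound give
$$\Pr\big(\|v-h\|_\infty>\rho\big)\le6De^{-\pi\rho^2/\sigma^2}.$$
This is less than $1$ once $\rho\ge\sigma\sqrt{\ln(6D)}$. The latter quantity is $O((k\ln k)^{3/2})$, so $\rho=C_0k^2$ suffices. ∎

## Appendix B: Proof of Lemma 3

For $d=0$, arrays are scalars and the claim is immediate. Let $d\ge1$, and write $\Omega'=\{r_1,\dots,r_s\}+[0:k]$ with distinct $r_p$.

Given a partition of $[d]$ into nonempty blocks $B_1,\dots,B_b$, offsets $a_i\in\mathbb Z_g$ and nonzero steps $e_i\in\mathbb Z_g$, define
$$\gamma(\mathbf c)=\prod_{i=1}^b\Big(\mathbf 1\Big[\sum_{x\in B_i}c_x=a_i\Big]-\mathbf 1\Big[\sum_{x\in B_i}c_x=a_i+e_i\Big]\Big).$$
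This array is balanced and $\{0,\pm1\}$-valued. Our family consists of two kinds, both lying over $\Omega'$.

- *Kind I:* all steps equal $1$, and $\sum_ia_i\in r_p+[0:k-b]$ for some $p$.
- *Kind II:* for some $p<s$, one step equals $r_{p+1}-r_p$, the others equal $1$, and $\sum_ia_i=r_p$.

*Counting.* Fix $\mathbf c$, and consider the members that are nonzero there. There are at most $d!\le k^{d-1}$ partitions. At most $k+1$ indices $p$ satisfy $\Sigma\mathbf c\in r_p+[0:k]$, so there are at most $1+2d(k+1)\le4dk$ choices of steps. Given these, there are at most $2^d$ choices of offsets. The product is at most $(8k)^d$.

*Spanning.* Let $G$ be a complex function on $\{\mathbf c:\Sigma\mathbf c\in\Omega'\}$ with $\sum_{\mathbf c}G(\mathbf c)\gamma(\mathbf c)=0$ for every $\gamma$ in the family. It suffices to show that $G$ annihilates every balanced array over $\Omega'$. We use Fourier analysis, as is customary for sum complexes [26].

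Translations with coordinate sum zero permute the family. We may therefore assume that $G$ is a common eigenfunction of these translations, so that
$$G(\mathbf c)=\phi(\Sigma\mathbf c)\prod_{x=1}^d\zeta_x^{c_x}$$
for some $g$-th roots of unity $\zeta_x$. Let $\eta_1,\dots,\eta_b$ be their distinct values, and use the partition $B_i=\{x:\zeta_x=\eta_i\}$. Let $\mathsf S$ be the shift $(\mathsf S\phi)(y)=\phi(y+1)$. The pairing of $G$ with $\gamma$ is a nonzero multiple of
$$\Big[\prod_{i=1}^b\big(1-\eta_i^{e_i}\mathsf S^{e_i}\big)\phi\Big]\Big(\sum_ia_i\Big).$$

Kind I gives a linear recurrence with distinct characteristic roots on each interval $r_p+[0:k]$. On that interval, therefore,
$$\phi(y)=\sum_i\beta_{p,i}\,\eta_i^{-y}.$$
Kind II, with the exceptional step in block $i$, then gives
$$\eta_i^{-r_p}(\beta_{p,i}-\beta_{p+1,i})\prod_{i'\ne i}(1-\eta_{i'}/\eta_i)=0.$$
So $\beta_{p,i}=\beta_i$ does not depend on $p$, and
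$$G(\mathbf c)=\sum_i\beta_i\prod_x(\zeta_x/\eta_i)^{c_x}.$$
The $i$-th summand does not depend on the coordinates in $B_i$. Hence it annihilates every balanced array. ∎

## Appendix C: Proof of Lemma 4

*The window.* Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x/g)$. Let $\kappa(x)=1/|\sin(\pi x/g)|$ for nonzero $x\in\mathbb Z_g$, and let $\kappa(0)=1$. Since $\kappa(x)\le g/(2x)$ for $1\le x<g/2$, the mean of $\kappa^{2/3}$ over the nonzero residues is at most
$$\frac2{g-1}\Big(\frac g2\Big)^{2/3}\cdot3\Big(\frac{g-1}2\Big)^{1/3}=3\Big(\frac g{g-1}\Big)^{2/3}<4.$$
As $g$ is prime, averaging over independent uniform nonzero $h_1,h_2,h_3$ shows that some choice satisfies
$$\frac1g\sum_{x\in\mathbb Z_g}\ \prod_{p=1}^3\kappa(xh_p)^{2/3}\le64.\tag{12}$$
Set $R=\{xh_p:x\in[0:k],\ p\in[3]\}$ and $\Omega_0=R+[0:k]$.

*Reduction to interpolation.* After translating one coordinate, we may assume $\Omega'=\Omega_0$. Let $y_0=\Sigma\mathbf c^0$, and let $\eta$ be uniform in $\mathbb Z_g^d$ subject to $\eta_d=0$. For functions $\phi_\eta:\mathbb Z_g\to\mathbb C$, consider
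$$\psi(\mathbf c)=\mathbb E_\eta\big[\chi(\eta\cdot(\mathbf c^0-\mathbf c))\,\phi_\eta(\Sigma\mathbf c)\big].$$
Parseval's identity gives $\|\psi\|_2^2=\mathbb E_\eta\|\phi_\eta\|_2^2$.

Put $\hat\phi(x)=\sum_y\phi(y)\chi(-xy)$. The line sums of $\psi$ in direction $i$ depend on $\phi_\eta$ only through $\hat\phi_\eta(\eta_i)$. If every $\phi_\eta$ is the unit mass at $y_0$, then $\psi$ is the unit mass at $\mathbf c^0$. It therefore suffices to find small functions $\phi_\eta$, supported on $R$, with
$$\hat\phi_\eta(a)=\chi(-ay_0)\qquad\text{for all }a\in\Xi=\{\eta_1,\dots,\eta_d\}.$$

*Interpolation.* Define $\phi_\eta$ by the Lagrange formula
$$\hat\phi_\eta(x)=\sum_{a\in\Xi}\chi(-ay_0)\prod_{a'\in\Xi-a}\frac{\chi(-xh)-\chi(-a'h)}{\chi(-ah)-\chi(-a'h)}.$$
In the term for $a$, choose $h\in\{h_1,h_2,h_3\}$ to minimize $\prod_{a'\in\Xi-a}\kappa((a-a')h)$. That term is a polynomial of degree less than $d$ in $\chi(-xh)$, so $\phi_\eta$ is supported on $R$. The sum of the absolute values of its coefficients is at most the minimized product.

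Since $\kappa\ge1$ and a minimum is at most a geometric mean,
$$\|\phi_\eta\|_2\le\sum_{i=1}^d\ \prod_{i'\ne i}\ \prod_{p=1}^3\kappa\big((\eta_i-\eta_{i'})h_p\big)^{1/3}.$$
For fixed $i$, the $d-1$ differences $\eta_i-\eta_{i'}$ are independent and uniform. By (12), each summand has second moment at most $64^{d-1}$. Hence
$$\|\psi\|_2\le d\,8^{d-1}\le16^d.$$
The real part of $\psi$ has all the required properties. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[3] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," *IEEE Trans. Commun.*, vol. 67, no. 12, 2019.

[4] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

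[5] N. Woolsey, R.-R. Chen, and M. Ji, "Towards finite file packetizations in wireless device-to-device caching networks," *IEEE Trans. Commun.*, 2020.

[6] Rashid Ummer N.T. and B. S. Rajan, "D2D coded caching from two classes of optimal DPDAs using cross resolvable designs," arXiv:2409.14350.

[7] J. Wang, M. Cheng, Q. Yan, and X. Tang, "On the placement delivery array design for coded caching scheme in D2D networks," arXiv:1712.06212.

[8] X. Zhang, G. Caire, and M. Ji, "Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching," arXiv:2602.12220.

[9] X. Zhang, G. Caire, and M. Ji, "Reducing subpacketization in device-to-device coded caching via heterogeneous file splitting," arXiv:2603.29945.

[10] L. Teirlinck, "Non-trivial $t$-designs without repeated blocks exist for all $t$," *Discrete Math.*, vol. 65, 1987.

[11] G. Kuperberg, S. Lovett, and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geom. Funct. Anal.*, vol. 27, 2017.

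[12] P. Keevash, "The existence of designs," arXiv:1401.3665.

[13] S. Glock, D. Kühn, A. Lo, and D. Osthus, "The existence of designs via iterative absorption," arXiv:1611.06827.

[14] J. E. Graver and W. B. Jurkat, "The module structure of integral designs," *J. Combin. Theory Ser. A*, vol. 15, 1973.

[15] R. M. Wilson, "The necessary conditions for $t$-designs are sufficient for something," *Utilitas Math.*, vol. 4, 1973.

[16] R. L. Graham, S.-Y. R. Li, and W.-C. W. Li, "On the structure of $t$-designs," *SIAM J. Algebraic Discrete Methods*, vol. 1, 1980.

[17] G. D. James, *The Representation Theory of the Symmetric Groups*, Lecture Notes in Math. 682, Springer, 1978.

[18] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, vol. 199, 2024.

[19] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189.

[20] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979.

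[21] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[22] R. M. Wilson, "A diagonal form for the incidence matrices of $t$-subsets vs. $k$-subsets," *European J. Combin.*, vol. 11, 1990.

[23] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

[24] R. Coulangeon and G. Nebe, "Slopes of Euclidean lattices, tensor product and group actions," arXiv:1806.04984.

[25] W. Banaszczyk, "Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$," *Discrete Comput. Geom.*, vol. 13, 1995.

[26] N. Linial, R. Meshulam, and M. Rosenthal, "Sum complexes—a new family of hypertrees," *Discrete Comput. Geom.*, vol. 44, 2010.
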